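# Recursive estimation of overdifferenced MA(1) models: Reflection, excess loss and the failure of RML₂

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cantor and Findley introduced a family of recursive estimators of the MA(1) coefficient that joins Pseudolinear Regression (PLR, $\beta=0$) to Recursive Maximum Likelihood without monitoring (RML₂, $\beta=1$). We study this family when the data have been overdifferenced. For differenced white noise, every member with $\beta<1$ is strongly consistent, and its error is asymptotically a reflected martingale. The limit law is half-normal, with norming $\sqrt{t/\log t}$ for PLR and $\sqrt t$ for $0<\beta<1$. For RML₂ with bounded innovations, convergence to the true coefficient has probability zero. For $\beta<1$ and misspecified models, the mean square forecast error can be almost twice its minimum even though the estimates converge to the optimal coefficient.

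*Keywords and phrases:* time series, moving average unit root, PLR, RML₂, monitoring, misspecified models.

## 1. Introduction and overview

We consider recursive estimates $\theta_t$ of the coefficient in the model $y_t=e_t+\theta e_{t-1}$ when $y_t=w_t-w_{t-1}$ is the difference of a series that was already stationary. If $w_t$ is white noise, the model is correct and $\theta=-1$.

Cantor and Findley [2] embedded PLR and unmonitored RML₂ in a family of algorithms indexed by $0\le\beta\le1$. They identified the possible limits of $\theta_t$ and concluded that, under misspecification, in general only $\beta=1$ can minimize the mean square forecast error $\bar L(\theta)$. They assume that the spectral density is positive and that $\theta_t$ eventually stays in a compact subset of $(-1,1)$. Overdifferencing violates the first assumption, and an estimator converging to $-1$ violates the second. We ask which members of the family can find a unit root, how fast, and at what cost in forecasting.

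The answer reverses the ranking of the algorithms. For white noise $w_t$ and $\beta<1$, we have $\theta_t\to-1$ almost surely (a.s.). With $\mathcal N$ standard normal, Theorem 4.2 gives

$$\sqrt{\frac t{\log t}}\,(1+\theta_t)\Rightarrow|\mathcal N|\quad(\beta=0),\qquad \sqrt t\,(1+\theta_t)\Rightarrow\sqrt{\frac{1-\beta^2}{\beta}}\,|\mathcal N|\quad(0<\beta<1).\tag{1.1}$$

For $\beta=1$ and bounded innovations, Theorem 4.3 gives

$$P\{\theta_t\to-1\}=0.\tag{1.2}$$

Both results come from what happens when $\theta_t$ slips below $-1$. The forecast error then acquires a growing component. For $\beta<1$, the regressor carries this component with the same sign, so the update pushes $\theta_t$ back. For $\beta=1$ the signs can differ, and the update can push $\theta_t$ further out. When $\beta<1$ and the model is misspecified, a permanent push may be needed to hold $\theta_t$ at $-1$. Theorem 4.1 gives its exact cost in forecast error.

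For invertible models, convergence of recursive estimates was studied by Hannan [7, 8], Solo [14] and Lai and Ying [10]. Lai and Wei [9] obtained logarithmic bounds on cumulative excess prediction error for a version of PLR under a strict positive real condition. For MA(1), that condition reads $\operatorname{Re}(1+\theta z)^{-1}>1/2$ on $|z|=1$, and it degenerates to an equality at $\theta=-1$. The limit theory we know of at a unit root concerns nonrecursive estimators. In particular, Gaussian maximum likelihood has error of order $1/t$ and equals the true value with positive limiting probability [3, 4, 13]. Reflected diffusions arise for stochastic approximations with an imposed constraint [1], but no constraint is imposed here. The tendency of adaptive filters to correct their own instability is known in signal processing as self-stabilization [12].

Section 2 gives the assumptions and Section 3 the algorithm. The theorems are stated and proved in Section 4, and Section 5 is a short discussion.

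## 2. Assumptions

We use the following conditions.

**(A1)** $y_t=w_t-w_{t-1}$ with $w_t=\sum_{j\ge0}\kappa_j\epsilon_{t-j}$, where $\kappa_0=1$, $\sum|\kappa_j|<\infty$, and $\kappa(z)=\sum\kappa_jz^j\ne0$ for $|z|\le1$. Also $y_1\neq0$ a.s.

**(A2)** $\epsilon_t$ is a martingale difference sequence for a filtration $\mathcal F_t$, with $E[\epsilon_t^2|\mathcal F_{t-1}]=1$ and $E[|\epsilon_t|^p|\mathcal F_{t-1}]\le C_p$ for every $p$, where the $C_p$ are constants.

**(A3)** $|\epsilon_t|\le K_0$ for a constant $K_0$.

Condition (A3), which is also imposed in [2], is needed only for $\beta=1$. The unit variance is a normalization. A root at $+1$ is covered by passing to $(-1)^ty_t$.

Let $g_w$ and $\gamma_k$ be the spectral density and autocovariances of $w_t$, so that $g_y=|1-e^{i\omega}|^2g_w$. With $B$ the backshift operator and $|\theta|<1$, put $e_t(\theta)=(1+\theta B)^{-1}y_t$ and $\phi_t(\theta)=(1+\beta\theta B)^{-1}e_t(\theta)$. As in [2], define

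$$\bar L(\theta)=E[e_t^2(\theta)]=\int_{-\pi}^\pi\frac{g_y(\omega)}{|1+\theta e^{i\omega}|^2}\,d\omega,\tag{2.1}$$

$$f(\theta,\beta)=-E[\phi_{t-1}(\theta)e_t(\theta)]=-\int_{-\pi}^\pi\frac{(\cos\omega+\beta\theta)\,g_y(\omega)}{|(1+\theta e^{i\omega})(1+\beta\theta e^{i\omega})|^2}\,d\omega.\tag{2.2}$$

The integral in (2.1) gives $\bar L(-1)=\gamma_0$ and $\bar L(1)=\infty$. We have $f(\theta,1)=\bar L'(\theta)/2$. For $\beta<1$, the function $f(\cdot,\beta)$ is real analytic on $(-1,1)$ and tends to $\infty$ as $\theta\to1$, so its zeros are isolated.

The behavior at $-1$ is governed by

$$\Gamma(r)=\sum_{k\ge1}r^{k-1}\gamma_k=\int_{-\pi}^\pi\frac{\cos\omega-r}{|1-re^{i\omega}|^2}\,g_w(\omega)\,d\omega,\qquad |r|<1.\tag{2.3}$$

From $\frac{1+\beta}2|1-e^{i\omega}|^2=|1-\beta e^{i\omega}|^2-(1-\beta)(\cos\omega-\beta)$ we obtain, for $\beta<1$,

$$\tfrac{1+\beta}2\,\bar L(-\beta)=\bar L(-1)-(1-\beta)\Gamma(\beta).\tag{2.4}$$

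For $|\theta|<1$, the function $k(c)=(2-2c)/(1+\theta^2+2\theta c)$ is nonnegative and strictly decreasing on $[-1,1]$. Comparing (2.2) with (2.3) therefore gives $f(\theta,\beta)>-k(-\beta\theta)\Gamma(-\beta\theta)$. Hence

$$\Gamma(-\beta\theta)\le0\quad\text{implies}\quad f(\theta,\beta)>0.\tag{2.5}$$

## 3. The general recursive algorithm

The algorithm of [2] starts from $\theta_1=0$ and $e_1=x_1=\phi_1=y_1$. For $t\ge2$,

$$\theta_t=\theta_{t-1}+\frac{\phi_{t-1}e_t}{P_{t-1}},\qquad\text{where }P_t=\sum_{s=1}^t\phi_s^2,\tag{3.1a}$$

$$e_t=y_t-\theta_{t-1}e_{t-1},\qquad x_t=y_t-\beta\theta_{t-1}x_{t-1},\qquad\phi_t=x_t-\theta_{t-1}\phi_{t-1}.\tag{3.1b}$$

Throughout, we write

$$\rho_t=-\theta_t,\qquad u_t=1+\theta_t,\qquad a_t=\phi_t^2/P_t,\qquad\alpha=1-\beta,\qquad\lambda=(1+\beta)/2.$$

By induction,

$$\alpha\phi_t=e_t-\beta x_t,\qquad e_t=x_t+\alpha\rho_{t-1}\phi_{t-1}=\phi_t-\beta\rho_{t-1}\phi_{t-1}.\tag{3.2}$$

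The last identity shows that $\phi_t$ is obtained from $e_t$ by a prefilter of the kind proposed by Friedlander [6].

In the correct model case $w_t=\epsilon_t$, put $b_t=\rho_te_t-\epsilon_t$. Then

$$e_t=\epsilon_t+b_{t-1},\qquad b_t=b_{t-1}-u_te_t,\tag{3.3}$$

so $b_t$ is the conditional mean of the next forecast error.

## 4. The main theorems

**Theorem 4.1** (Convergence and forecast loss). *Assume (A1)–(A2) and $0\le\beta<1$.*

(a) *$\theta_t$ converges a.s., either to $-1$ or to a zero of $f(\cdot,\beta)$ in $(-1,1)$.*

(b) *Almost surely on $\{\theta_t\to-1\}$,*

$$\frac1t\sum_{s=1}^te_s^2\to\bar L(-1)-(1-\beta)\Gamma(\beta).\tag{4.1}$$

(c) *The event $\{\theta_t\to-1\}$ has probability zero if $\Gamma(\beta)>0$, and probability one if $\Gamma\le0$ on $[-\beta,\beta]$.*

Thus PLR converges to $-1$ exactly when $\gamma_1\le0$, and its loss is then $\gamma_0+|\gamma_1|$.

For example, let $w_t=-cw_{t-1}+\epsilon_t$ with $0<c<1$. Then $\Gamma(r)=-\gamma_0c/(1+rc)<0$. By (2.5) with $\beta=1$, the unique minimizer of $\bar L$ is $-1$. Every algorithm with $\beta<1$ converges to it, yet its loss is $(1+c)/(1+\beta c)$ times the minimum.

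For the next theorem, put

$$\psi_t=\sum_{j\ge0}\beta^j\epsilon_{t-j},\qquad M_t=(1-\beta^2)\sum_{s=2}^ts^{\lambda-1}\psi_{s-1}\epsilon_s,\qquad v_t=(1-\beta^2)\sum_{s=1}^ts^{\beta-1}.$$

**Theorem 4.2** (Reflection). *Assume (A1)–(A2), $w_t=\epsilon_t$ and $0\le\beta<1$.*

(a) *Almost surely,*

$$1+\theta_t=t^{-\lambda}\Big(M_t-\min_{s\le t}M_s\Big)+o(t^{-1/2}).\tag{4.2}$$

(b) *The limits (1.1) hold, and $\limsup t^\lambda(1+\theta_t)/\sqrt{2v_t\log\log v_t}=1$ a.s.*

(c) *Let $R_t=\sum_{s\le t}(e_s^2-\epsilon_s^2)$. If $\beta=0$, then $R_t/\sqrt{t\log t}\Rightarrow|\mathcal N|$. If $\beta>0$, then $R_t/\sqrt t$ is bounded away from $0$ and $\infty$ in probability.*

**Theorem 4.3** (Failure of RML₂). *Assume (A1)–(A3), $w_t=\epsilon_t$ and $\beta=1$. Then $\limsup|1+\theta_t|>0$ a.s.*

### 4.1. Preliminary results

We write $X_n\prec Y_n$, or $X_n=O_\prec(Y_n)$, if a.s. $X_n=O(n^\eta Y_n)$ for every $\eta>0$. Such bounds are uniform in any further indices. The letters $C,c$ denote positive constants that may change from line to line and that, in almost sure bounds, may depend on the realization. We put $\Delta X_t=X_t-X_{t-1}$. Auxiliary symbols are local to each proof.

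**Lemma 4.1.** *Assume (A1)–(A2).*

(a) *Let $\tilde\epsilon_s$ be $\epsilon_s$ or $\epsilon_s^2-1$, and let $\xi_{m,s}$, $s>m$, be $\mathcal F_{s-1}$-measurable. As $m\to\infty$, uniformly over those $t$ for which $S=\sum_{s=m+1}^t\xi_{m,s}^2\le m^2$,*

$$\sum_{s=m+1}^t\xi_{m,s}\tilde\epsilon_s\prec m^{-1}+\sqrt S.$$

(b) *If $X_t,X_t'$ are absolutely summable causal filters of $\epsilon_t$, then $X_t\prec1$ and $\sum_{s\le t}(X_sX_s'-EX_sX_s')\prec\sqrt t$.*

(c) *$\liminf P_t/t\ge1$ a.s., and consequently $\sum a_t=\infty$.*

*Proof.* (a) For each power of two $\ell\in[1/m,2m]$, stop the sum just before $S$ exceeds $\ell^2$. The Burkholder–Rosenthal inequality bounds the $p$th moment of its maximum by $C\ell^p$. Take $p$ large and apply the Borel–Cantelli lemma.

(b) All moments of $X_t$ are bounded. Each $\sum_{s\le t}(\epsilon_{s-j}\epsilon_{s-k}-1_{j=k})$ is a martingale with $L^p$ norm at most $C\sqrt t$. Apply Minkowski's inequality and the Borel–Cantelli lemma.

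(c) The sequence $\xi_t=\phi_t-\epsilon_t$ is predictable. As in [2, Proposition 4.3], the martingale strong law gives $P_t=\sum\epsilon_s^2+(1+o(1))\sum\xi_s^2+O(1)$. Finally, $1-a_t=P_{t-1}/P_t$. □

The next lemma says that an unstable filter cannot keep its output small.

**Lemma 4.2.** *Assume (A1)–(A2) and let $K>1$. Almost surely, for all large $t$, $|e_t|\le t^{1/20}$ implies $|\theta_t|\le K$.*

*Proof.* Put $N=t^{1/20}$, $H=\lfloor t^{1/5}\rfloor$ and $m=t-H$. Suppose that $|e_t|\le N$ and $|\rho_t|>K$. We have $|\Delta\rho_s|\le|e_s|/\sqrt{P_{s-1}}$ and $|\rho_{s-1}e_{s-1}|\le|e_s|+|y_s|$. For large $t$, backward induction gives $|e_s|\le N$ and $|\rho_s-\rho_t|\le Ct^{-1/4}$ for $m\le s\le t$.

Thus $z=1/\rho_m$ satisfies $|z|\le2/(1+K)$, and $k=(1-z)\kappa(z)$ is bounded and bounded away from zero. Put

$$h_s=e_s+\sum_{j\ge1}z^jE[y_{s+j}|\mathcal F_s].$$

Then $h_s\prec N$ and $h_s=\xi_s+k\epsilon_s$, where

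$$\xi_s=\rho_mh_{s-1}+(\rho_{s-1}-\rho_m)e_{s-1}=\rho_mh_{s-1}+O(t^{-1/5})$$

is predictable. Hence $\xi_s\prec N$ and $\xi_s^2\ge h_{s-1}^2-o(1)$. Summing and using Lemma 4.1(a), we get

$$h_t^2\ge k^2H-o(H)-O_\prec(N\sqrt H)\ge ct^{1/5}.$$

This contradicts $h_t^2\prec t^{1/10}$. □

**Proposition 4.1.** *Assume (A1)–(A2) and $\beta<1$. Almost surely, $\limsup|\theta_t|\le1$, $x_t\prec1$, $\sum_{s\le t}x_s^2=O(t)$, $a_t\to0$ and $\Delta\theta_t\to0$.*

*Proof.* Take $K>1$ with $\beta K<1$, and put $N_t=\max(|e_t|,t^{1/20})$. For large $t$ we have $|\rho_{t-1}|N_{t-1}\le KN_t$. This follows from Lemma 4.2 if $|e_{t-1}|\le(t-1)^{1/20}$, and from $\rho_{t-1}e_{t-1}=e_t-y_t$ otherwise. Therefore

$$\frac{|x_t|}{N_t}\le\beta K\frac{|x_{t-1}|}{N_{t-1}}+\frac{|y_t|}{N_t},$$

and $x_t=o(N_t)$. At times when $|e_t|>t^{1/20}$, (3.2) now gives

$$\rho_t=\rho_{t-1}\{1-(\alpha+o(1))a_{t-1}\},$$

so eventually $|\rho_t|\le|\rho_{t-1}|$ at such times. If all large times are of this kind, then $\rho_t\to0$ by Lemma 4.1(c). Otherwise Lemma 4.2 gives $\limsup|\rho_t|\le K$. Letting $K\downarrow1$ proves the first assertion.

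The recursion for $x_t$ is thus eventually a uniform contraction, which gives the next two assertions. For fixed $J$ and large $t$, we have $|\phi_t|\le2|\phi_{t-j}|+o(\sqrt t)$ for $j\le J$. Hence $J\phi_t^2\le8P_t+o(t)$, and $a_t\to0$. The last assertion follows from (3.1a) and (3.2). □

### 4.2. Proof of Theorem 4.1

We first use a local averaging argument in the manner of Ljung [11]. Let $|r|<q<1$ and suppose that $f(r,\beta)=2\mu>0$. Put $Y_s^2=\sum_{j\ge0}q^jy_{s-j}^2$ and

$$T_m=|e_m|+|x_m|+|\phi_m|+Y_m=o(\sqrt{P_m}).$$

Let $\delta$ be small, and suppose that $|\theta_s-r|<\delta$ for $m\le s<t$. Solving (3.1b) from time $m$ gives

$$|e_s-e_s(r)|+|\phi_s-\phi_s(r)|\le C(\delta Y_s+q^{s-m}T_m),\qquad m\le s\le t,$$

where $C$ depends only on $r$ and $q$. Consequently

$$\phi_{s-1}e_s\le-\mu+h_s+C\delta^{-1}q^{2(s-m)}T_m^2,\qquad h_s=\phi_{s-1}(r)e_s(r)+C\delta Y_s^2+\mu.$$

For small $\delta$, the sample mean of $h_s$ has a negative limit, so $\sup_{t\ge m}\sum_{m<s\le t}h_s=o(m)$. Summation by parts with the decreasing weights $1/P_{s-1}$ yields

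$$\theta_t-\theta_m\le-\mu\sum_{m\le s<t}P_s^{-1}+o(1)\qquad(m\to\infty).\tag{4.3}$$

Thus $\theta_t$ cannot cross a fixed subinterval of $(r-\delta,r+\delta)$ upward infinitely often. Nor can it stay in $(r-\delta,r+\delta)$ forever, since then $P_s=O(s)$ and the sum in (4.3) diverges. The case $f(r,\beta)<0$ is symmetric. Countably many such intervals cover the dense set $\{f\ne0\}$. By Proposition 4.1, $\theta_t$ therefore converges, either to a zero of $f$ or to $\pm1$.

Suppose that $\rho_t\to\varsigma\in\{-1,1\}$. Then $X_t=\sum_{s\le t}x_s^2$ satisfies $X_t/t\to\bar L(-\beta\varsigma)$. By (3.1a) and (3.2),

$$\Delta(P_{t-1}\rho_t)=\beta\rho_{t-1}\phi_{t-1}^2-x_t\phi_{t-1}.$$

Summing gives $(\alpha+o(1))P_t=-\varsigma\sum_{s\le t}x_s\phi_{s-1}$, so $P_t=O(t)$ by the Cauchy–Schwarz inequality. Next, sum $\phi_s^2=(x_s+\rho_{s-1}\phi_{s-1})^2$ and use $\phi_t^2=o(t)$. This gives $-\varsigma\sum_{s\le t} x_s\phi_{s-1}=X_t/2+o(t)$. Squaring $e_s=x_s+\alpha\rho_{s-1}\phi_{s-1}$, we conclude that

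$$\frac{P_t}t\to\frac{\bar L(-\beta\varsigma)}{2\alpha},\qquad\frac1t\sum_{s\le t}e_s^2\to\ell=\frac{1+\beta}2\bar L(-\beta\varsigma).\tag{4.4}$$

With (2.4), this proves (b).

On the same event, $y_t$ differs from $(1-\varsigma B)e_t$ by a sequence whose sample mean square tends to zero. For $0<r<1$, the filter $(1-\varsigma B)/(1-r\varsigma B)$ has gain at most $2/(1+r)$. Hence $\bar L(-r\varsigma)\le4\ell/(1+r)^2$, and Fatou's lemma gives $\bar L(-\varsigma)\le\ell$. This is impossible for $\varsigma=-1$, which proves (a). For $\varsigma=1$ it forces $\Gamma(\beta)\le0$. Together with (a) and (2.5), this proves (c). □

### 4.3. Proof of Theorem 4.2

The assumptions of Theorem 4.2 hold throughout this subsection. Here $\Gamma=0$, so Theorem 4.1, (4.4), (3.3) and Lemma 4.1 give

$$u_t\to0,\qquad P_t/t\to(1-\beta^2)^{-1},\qquad\sum_{s\le t}b_s^2=o(t)\qquad\text{a.s.}$$

We begin with an energy identity of the type used in [9, 14].

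**Lemma 4.3.** *We have $u_t\prec t^{-1/2}$ and $b_t,e_t,\phi_t\prec1$. Hence $\Delta u_t\prec t^{-1}$ and $\Delta b_t\prec t^{-1/2}$.*

*Proof.* Put $k_t=u_t\phi_t$, $q_t=b_t+\beta k_t$ and $V_t=P_tu_{t+1}^2+q_t^2/\alpha$. From (3.1)–(3.3),

$$\Delta q_t=-\alpha k_t+r_t,\qquad r_t=\beta(a_{t-1}e_t-u_tk_{t-1}).$$

Therefore

$$\Delta V_t=-\beta k_t^2+2k_t\epsilon_{t+1}+a_te_{t+1}^2+r_t(2q_t+2\alpha k_t-r_t)/\alpha.\tag{4.5}$$

The last term is at most $C|r_t|(|b_t|+|k_t|)$.

Let $V_n^*=\max_{n-1\le t\le2n}V_t$. On $[n,2n]$, the quantities $nu_t^2$, $\sum k_t^2$ and $b_t^2$ are at most $CV_n^*$. Also $\sum(b_t^2+k_t^2)=o(n)$ and $\sum a_t=O(1)$ there. We bound three kinds of terms in the partial sums of (4.5) over $(n,2n]$.

- The martingale is $O_\prec(1+\sqrt{V_n^*})$, which is $o(V_n^*)+O_\prec(1)$.
- By the Cauchy–Schwarz inequality, $\sum|u_tk_{t-1}|(|b_t|+|k_t|)=o(V_n^*)$.
- The rest is at most $C\sum(a_{t-1}+a_t)(\epsilon_t^2+\epsilon_{t+1}^2+k_t^2+b_{t-1}^2+b_t^2)$. The terms in $\epsilon$ give $O_\prec(1)$, and those in $k$ give $o(V_n^*)$. By (3.2), $a_t\le C(\epsilon_t^2+x_t^2+b_{t-1}^2)/n$, so the terms in $b$ give $O_\prec(1)+o(V_n^*)$.

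Consequently $V_{2n}^*\le(1+o(1))V_n^*+O_\prec(1)$. Iterating along powers of two gives $V_t\prec1$, and the assertions follow. □

For an integer interval $I=[m,m')$, write $[X_t]_I=X_{m'}-X_m$. Put $j_t=2b_t^2-u_t$.

**Lemma 4.4.** *We have $\sum_{t\le n}b_t^2\prec\sqrt n$. Uniformly in $I\subset[n/2,2n]$,*

$$[tu_t]_I=(1-\beta^2)\sum_I\psi_t\epsilon_{t+1}+(1+\beta)\sum_Ib_t^2-\beta\sum_Iu_t+O_\prec(n^{1/4}),\tag{4.6}$$

$$[b_t^2]_I=-\sum_Iu_tj_t+O_\prec(n^{-1/4}).\tag{4.7}$$

*Proof.* By (3.2), (3.3) and Lemma 4.3,

$$\phi_t=\psi_t+b_t/\alpha+O_\prec(t^{-1/2}).\tag{4.8}$$

Let $S=\sum_{n/2\le t\le2n}b_t^2$, and let $\approx$ denote equality up to $O_\prec(1+\sqrt S)$. Since $\alpha\psi_t=\epsilon_{t+1}-\Delta\psi_{t+1}$, summation by parts and Lemma 4.1(a) give

$$\alpha\sum_I\psi_tb_t\approx\sum_I\psi_{t+1}\Delta b_{t+1}\approx-\sum_Iu_t\psi_{t+1}\epsilon_{t+1}\approx-\sum_Iu_t.$$

In the same way, the identity $(1-\beta^2)\psi_t^2=\epsilon_{t+1}^2+2\beta\psi_t\epsilon_{t+1}-\Delta(\psi_{t+1}^2)$ gives $(1-\beta^2)\sum_Iu_t\psi_t^2\approx\sum_Iu_t$. Hence

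$$[P_{t-1}u_t]_I=\sum_I(u_t\phi_t^2+\phi_t\epsilon_{t+1}+\phi_tb_t)\approx\sum_I\psi_t\epsilon_{t+1}+\frac1\alpha\sum_Ib_t^2-\frac\beta{1-\beta^2}\sum_Iu_t.$$

Taking $I$ maximal shows that $S\prec\sqrt n+\sqrt S$, so $S\prec\sqrt n$. Then (4.8) gives $(1-\beta^2)P_t=t+O_\prec(t^{3/4})$, and (4.6) follows.

For (4.7), sum $\Delta(b_{t+1}^2)=-2u_{t+1}b_te_{t+1}+u_{t+1}^2e_{t+1}^2$. Replacing $u_{t+1}$ by $u_t$ costs $O_\prec(n^{-1/4})$, since $\sum_I|b_t|\prec n^{3/4}$. The sums of $u_tb_t\epsilon_{t+1}$ and $u_t^2(e_{t+1}^2-1)$ are also $O_\prec(n^{-1/4})$. □

The next proposition shows that $\sum j_t$ acts as a reflecting term. It is nearly increasing, and nearly constant while $u_t$ is away from zero.

**Proposition 4.2.** *Let $d=1/400$. Almost surely $u_t\ge-Ct^{-1/2-d}$, and for all $I\subset[n,2n]$,*

$$\sum_Ij_t\ge-Cn^{1/2-d}.\tag{4.9}$$

*If $u_t\ge n^{-1/2-d}$ on $I$, then also $\sum_Ij_t\le Cn^{1/2-d}$.*

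*Proof.* By (4.6), if $0<c\le1/4$ and $|I|\le n^{1-2c}$, then

$$[u_t]_I=\frac{1+\beta}{m'}\sum_Ib_t^2+O_\prec(n^{-1/2-c}).\tag{4.10}$$

In particular, $u_t$ cannot decrease quickly.

First take $h=n^{-0.54}$ and $H=n^{0.84}$. Suppose that $u_n<-2h$ with $n$ large. Then (4.10) gives $u_t\le-h$ on $[n-H,n]$, so $-u_tj_t\ge h^2$ there. Since $h^2H=n^{-0.24}$, (4.7) gives $b_t^2\ge h^2H/3$ on the second half of this interval. Thus $\sum_{t\le n}b_t^2\ge cn^{0.6}$, contrary to Lemma 4.4. Hence $u_t\ge-Ct^{-0.54}$, which implies the first assertion.

Some $s\in[n-H,n]$ has $b_s^2\prec\sqrt n/H$. By (4.7),

$$b_n^2\le b_s^2+Ch\sum_{t\le n}b_t^2+\sum_{s\le t<n}u_t^2+O_\prec(n^{-1/4})\prec n^{-0.04}.$$

Using (4.7) again, we get $\sum_Iu_tj_t\prec n^{-16d}$ for all $I\subset[n,2n]$.

Now take $h=n^{-1/2-d}$ and $H=n^{1-8d}$, and let $|I|\le H$. Suppose that $u_t\ge h$ on $I$. Since $\sum_Iu_t^2\prec n^{-8d}$, the preceding bound gives $\sum_Ib_t^2\prec n^{1/2-7d}$. Then $\sum_I|j_t|\prec n^{1/2-7d}$, and by (4.10) the oscillation of $u_t$ on $I$ is $O_\prec(n^{-1/2-4d})$. Therefore

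$$\Big|\sum_Ij_t\Big|\prec h^{-1}(n^{-16d}+n^{-11d})\le 2n^{-d}hH.$$

If instead $u_t<h$ somewhere in $I$, then (4.10) gives $u_t\le2h$, and hence $j_t\ge-2h$, up to the last such time. The preceding estimate applies after that time. So $\sum_Ij_t\ge-3hH$ in every case, for large $n$. To finish, divide a general interval into $O(n/H)$ such pieces. □

We now complete the proof of Theorem 4.2. By Lemma 4.1(b), the predictable variation of $M$ satisfies $\langle M\rangle_t/v_t\to1$ a.s. Strassen's invariance principle [15, Theorem 4.4] gives a Brownian motion $W$, on a suitable probability space, with

$$M_t=W(\langle M\rangle_t)+o(\langle M\rangle_t^{1/2})\quad\text{a.s.},\tag{4.11}$$

provided that $\langle M\rangle_t\to\infty$ and

$$\sum_t\langle M\rangle_t^{-1/2}E\big[(\Delta M_t)^2;\,(\Delta M_t)^2>\langle M\rangle_t^{1/2}\,\big|\,\mathcal F_{t-1}\big]<\infty\quad\text{a.s.}$$

This condition holds because $E[|\Delta M_t|^p|\mathcal F_{t-1}]\prec t^{-p\alpha/2}$ for every $p$. In particular, $\liminf M_t/t^{\beta/2}=-\infty$.

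Put $X_t=t^\lambda u_t$. We have

$$\Delta X_{t+1}=(t+1)^{\lambda-1}\{(t+1)u_{t+1}-tu_t-(1-\lambda)u_t+O(|u_t|/t)\}$$

and $(1+\beta)b_t^2-\beta u_t=(1-\lambda)u_t+\lambda j_t$. Apply (4.6), Proposition 4.2 and summation by parts on each dyadic block. For $m\le t$ this gives

$$X_t-X_m-(M_t-M_m)\ge-Ct^{\beta/2}m^{-d}.\tag{4.12}$$

The matching upper bound holds if $u_s\ge2s^{-1/2-d}$ for $m\le s<t$.

Take $m$ in (4.12) to be a minimizer of $M$ on $[1,t]$. Then $m\to\infty$, so $X_t\ge M_t-\min_{s\le t}M_s-o(t^{\beta/2})$.

For the reverse inequality, note that $u_s<2s^{-1/2-d}$ infinitely often. Otherwise we would have $0\le X_t\le M_t+O(t^{\beta/2})$ for all large $t$. Let $m-1$ be the last such $s<t$. Then $m\to\infty$ and $X_m\le Cm^{\beta/2-d}$, so the upper bound gives $X_t\le M_t-M_m+o(t^{\beta/2})$. This proves (a).

By Lévy's theorem, $W(v)-\min_{[0,v]}W$ has the same law as the process $|W(v)|$. The increments of $\langle M\rangle_t$ tend to zero, so (b) follows from (a) and (4.11).

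For (c), we have $R_t=\sum_{s<t}b_s^2+O_\prec(t^{1/4})$, so (4.6) gives

$$(1+\beta)R_t=tu_t+\beta\sum_{s<t}u_s+O_p(\sqrt t).$$

This settles $\beta=0$. For $\beta>0$, part (a) and Doob's inequality give $R_t=O_p(\sqrt t)$. Proposition 4.2 gives $2R_t\ge\sum_{t/2\le s<t}u_s-o(\sqrt t)$. By (a) and (4.11), this sum divided by $\sqrt t$ converges in law to the positive variable $\int_{1/2}^1r^{-\lambda}|W((1-\beta^2)r^\beta/\beta)|\,dr$. □

### 4.4. Proof of Theorem 4.3

The assumptions of Theorem 4.3 hold throughout this subsection. The state $(u,\phi,b,P)$ moves in one step according to

$$e=b+\epsilon,\quad u^+=u+\frac{\phi e}P,\quad\phi^+=(1-u)\phi+e,\quad b^+=b-u^+e,\quad P^+=P+(\phi^+)^2.\tag{4.13}$$

We allow any initial state with $P>0$ and $a=\phi^2/P\le1$. Define the *speed* $\Lambda$ and the *shape* $X$ of a state by

$$\Lambda=\max\{|u|,\ a,\ (b^2/P)^{1/3},\ P^{-1/2}\},$$

$$X=(\hat u,\hat\phi,\hat b,\nu)=\Big(\frac u\Lambda,\ \frac\phi{\sqrt{P\Lambda}},\ \frac b{\sqrt{P\Lambda^3}},\ \frac1{\Lambda\sqrt P}\Big).$$

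Shapes lie in the compact set of points with maximum norm one and $\nu\ge0$.

If $u_t\to0$, then $\Lambda_t\to0$. Indeed, $e_t=O(\sqrt{P_t})$ by (3.2), so $\Delta e_t=o(\sqrt{P_t})$. Thus $\phi_t-\phi_{t-J}=Je_t+o(\sqrt{P_t})$ for each fixed $J$. The left side is at most $2\sqrt{P_t}$ in modulus, so $e_t$ and $b_t$ are $o(\sqrt{P_t})$. It follows that $J\phi_t^2\le(1+o(1))P_t$ for every $J$, so $a_t\to0$. It therefore suffices to prove that $P\{\Lambda_t\to0\}=0$.

Call a point $x$ of the compact set *unsafe* if there is a $\delta>0$ such that

$$P\{\sup_t\Lambda_t\ge\delta\}\ge\delta$$

for every initial state with $|X_0-x|<\delta$ and every sequence $\epsilon_t$ satisfying (A2)–(A3) with the given $K_0$. The unsafe points form an open set, and one $\delta$ serves for any compact subset. By Lévy's zero-one law, a.s. on $\{\Lambda_t\to0\}$, no cluster point of $X_t$ is unsafe.

We will show that all points are unsafe except possibly those with $\nu=0$ and $\hat u<\hat\phi^2/2$, and then exclude these directly. We need two tools.

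*An integrating factor.* Put $\Pi_t=\rho_0\cdots\rho_t$, $\Pi_{-1}=1$, $D_t=b_t/\Pi_t$ and $\Phi_t=\phi_t/\Pi_{t-1}$. While the speed is small, (4.13) gives

$$\Delta\Phi_t=D_{t-1}+\frac{\epsilon_t}{\Pi_{t-1}},\qquad\Delta D_t=-\frac{\xi_t\epsilon_t+O(|\phi_{t-1}|/P_{t-1})}{\Pi_{t-1}}.\tag{4.14}$$

Here $\xi_t=\bar u_t/(1-\bar u_t)$, where $\bar u_t=u_{t-1}+\phi_{t-1}b_{t-1}/P_{t-1}$ is predictable. Also, the martingale part of $u$ after time $t$ has total conditional variance

$$\sum_{s\ge t}\phi_s^2/P_s^2\le2/P_t.\tag{4.15}$$

*A diffusion approximation.* Measure time in units of $1/\Lambda_0$, and measure $u,\phi,b,P$ in units of $\Lambda_0$, $\sqrt{P_0\Lambda_0}$, $\sqrt{P_0\Lambda_0^3}$, $P_0$. As $\Lambda_0\to0$ and $X_0\to x=(\hat u,\hat\phi,\hat b,\nu)$, the jumps in (4.13) vanish. The conditional means and covariances per unit time converge, locally uniformly, to those of

$$du=\frac\phi P\,dZ,\quad d\phi=dZ-u\phi\,dr,\quad db=-u\,dZ-\nu^2\frac\phi P\,dr,\quad dP=\phi^2dr,\tag{4.16}$$

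where $dZ=b\,dr+\nu\,dW$ and the initial state is $(\hat u,\hat\phi,\hat b,1)$. The coefficients are smooth. After they are cut off outside any bounded set, the rescaled process therefore converges in law to the solution [5, Theorem 7.4.1].

The shape of a state of (4.16) is defined as before, with $\nu P^{-1/2}$ replacing $P^{-1/2}$ in the last entries of $\Lambda$ and $X$. By the portmanteau theorem, *$x$ is unsafe if the solution started from $x$ has positive probability of reaching an unsafe shape before explosion.*

Put $A=u-a/2$ and $G=b+u\phi-\phi^3/(3P)$. Itô's formula shows that these have no martingale part under (4.16):

$$P'=\phi^2,\qquad A'=aA+a^2-\frac{\nu^2}{2P},\qquad G'=\phi\Big(au-u^2+\frac{a^2}3-\frac{\nu^2}P\Big).\tag{4.17}$$

The first lemma is the source of the failure. From certain shapes, the speed grows to a fixed size however small it is initially.

**Lemma 4.5.** *For $0<\eta<1$ there is a $U_0$ such that every point with $\nu=0$, $\hat u=-1$, $\eta<\hat\phi^2<1$ and $0<-\hat b/\hat\phi<1/U_0$ is unsafe.*

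*Proof.* Start near such a point. By symmetry, assume $\phi_0>0>b_0$. Put $h=-u_0=\Lambda_0$ and $U=h\phi_0/|b_0|>U_0$, and let $\nu=1/(h\sqrt{P_0})$. Fix a small $\delta$. We may assume $h<\delta$. Define

$$\tau_t=\Phi_t/|D_0|,\qquad z_t=h+\sum_{s<t}a_s/\tau_s.$$

Thus $\tau_t$ is roughly the time remaining until $\Phi$ reaches zero, and $z_0\tau_0=\rho_0U$. Let $\sigma$ be the first time at which one of the following fails:

$$\Lambda_t<\delta,\quad z_t\tau_t\ge24,\quad\Big|\frac{u_t}{z_t}+1\Big|\le0.1,\quad\Big|\frac{D_t}{D_0}-1\Big|\le0.1,\quad\max(t,\tau_t)\le\frac{2U}h.\tag{4.18}$$

We show that, with probability tending to one as $\nu\to0$, only the first condition fails at $\sigma$. The constants $C,c$ below do not depend on $U$ or $\eta$.

Before $\sigma$, the sequence $\Pi_t$ increases and $\phi_t\le2\Pi_t\phi_0$, so $P_t/P_0\le9U\Pi_t^2$. Also $z_{t+1}\le z_t(1+a_t/24)$ and $a_t\le\Delta\log P_t$. Hence

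$$z_t\le ChU^{1/24}\Pi_{t-1}^{1/12},\qquad t\le\sigma.\tag{4.19}$$

For $1\le s<\sigma$ we have $\phi_s\ge24\Pi_{s-1}|D_0|/z_s$, and $D_0^2/P_0\ge c\eta h^3/U^2$. So (4.19) gives

$$\phi_s^2/P_0\ge c\eta U^{-3}z_s\Pi_{s-1}^{7/4}\ge c\eta U^{-3}\Delta(\Pi_s^{7/4}).$$

Thus $P_s/P_0\ge c\eta U^{-3}\Pi_s^{7/4}$. For small $\delta$ and $t\le\sigma$, this and (4.18) give

$$\sum_{s<t}a_s\ge1.7\log\Pi_{t-1}-\log(CU^3/\eta),\qquad\sum_{s=1}^tz_s\le1.2\log\Pi_{t-1}.\tag{4.20}$$

We next bound the noise. The $O_p$ terms may depend on $U$ and $\eta$, but they are uniform in $t\le\sigma$, in $h$ and in the law of the innovations. By (4.18)–(4.19), both $\xi_t/\Pi_{t-1}$ and $z_t/\Pi_{t-1}$ are $O(h)$. Moreover $\sigma=O(1/h)$, $|D_0|$ is of exact order $\sqrt h/\nu$, and the remainders in (4.14) sum to $O(\nu\sqrt h)$. Doob's inequality, (4.14) and (4.15) therefore give

$$D_t/D_0=1+O_p(\nu),\qquad\tau_t=\tau_0-t+O_p(\nu/h),\qquad-u_t/z_t=1+O(\delta)+O_p(\nu).$$

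For the last relation, note that $\phi_sb_s/P_s=-\rho_s(D_s/D_0)a_s/\tau_s$. Likewise, summing $\Delta(z_t\tau_t)=a_{t-1}+z_t\Delta\tau_t$ gives

$$z_t\tau_t=\rho_0U+\sum_{s<t}a_s-(1+O_p(\nu))\sum_{s=1}^tz_s+O_p(\nu).$$

Choose $U_0$ so that $U-\log(CU^3/\eta)>25$ for $U>U_0$. By (4.20), $z_\sigma\tau_\sigma>24$ with probability tending to one. Then $\tau_\sigma>0$, so $\sigma\le(\rho_0U+O_p(\nu))/h$. With probability tending to one, all conditions in (4.18) but the first therefore hold at $\sigma$, and $\Lambda_\sigma\ge\delta$. □

**Lemma 4.6.** *Every point with $\nu>0$ is unsafe.*

*Proof.* By Girsanov's theorem, the coordinate $\phi$ of (4.16) has positive probability of staying arbitrarily close to any given continuous path with the same initial value, on any finite interval. The other coordinates are determined from $\phi$ by (4.17). So it suffices to find one path that leads to an unsafe shape.

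Bring $\phi$ to zero and hold it there. Then $P$ and $b=G$ are constant, while $u=A\to-\infty$. The shape tends to $(-1,0,0,0)$, with $\nu$ remaining positive.

Now consider (4.17) with $\nu=0$ and initial values $P=1$, $A=-1$, $G=0$, and hold $\phi$ at a small value $k>0$. For $0\le r\le2$,

$$u=-1+O(k^2),\qquad a=k^2+O(k^4),\qquad b=k(1-r)+O(k^3).$$

Since $b$ changes sign, this path passes through a point covered by Lemma 4.5 with $\eta=k^2/2$. The unsafe set is open, and solutions of (4.17) depend continuously on their data. Hence, from any shape sufficiently close to $(-1,0,0,0)$, raising $\phi$ quickly to $k$ and holding it there leads to an unsafe shape. □

**Lemma 4.7.** *Every point with $\nu=0$ and $\hat u\ge\hat\phi^2/2$ is unsafe.*

*Proof.* From such a point, (4.17) shows that $A$ is nondecreasing. It is positive for $r>0$, since otherwise $u,\phi,b$ would all vanish initially. As $u\ge A$, the equations $b'=-ub$ and $\phi'=b-u\phi$ show that $b$ and $\phi$ decay exponentially. The shape therefore tends to $x_+=(1,0,0,0)$, and it suffices to prove that $x_+$ is unsafe.

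Return to (4.13). For $u>0$ put

$$p=\sqrt u\,\phi,\qquad q=b/\sqrt u,\qquad N=p^2+q^2,\qquad m=Pu^2,$$

and consider the region $\mathcal R=\{0<u<\delta,\ m\ge L,\ N\le\delta m\}$. In $\mathcal R$ we have $\Lambda=u$, $\nu=m^{-1/2}$ and $N/m=\hat\phi^2+\hat b^2$. In this proof, $o(\cdot)$ is uniform on $\mathcal R$ as $\delta\to0$ and $L\to\infty$, and $E$ is conditional on the past.

With $\zeta=\sqrt u\,\epsilon+uq$ and $\chi=p\zeta/m$, the recursion reads

$$u^+=u(1+\chi),\qquad m^+=m(1+\chi)^2+u^+(p^+)^2,$$

$$p^+=(1+\chi)^{1/2}\{(1-u)p+\zeta\},\qquad q^+=(1+\chi)^{-1/2}q-(1+\chi)^{1/2}\zeta.$$

In $\mathcal R$ we have $\chi=o(\sqrt u)$, $E\chi=o(u)$ and $E\chi\zeta=o(u)|p|$. Consequently

$$E\Delta m=u(p^2+2pq)+o(u)(1+N),$$

and for any fixed quadratic form $F(p,q)$,

$$E\Delta F=u\{(q-p)\partial_pF-q\,\partial_qF+F(1,-1)\}+o(u)(1+N).$$

For $V=m+0.6p^2+1.6pq+0.9q^2$, these give

$$E\Delta V=-u(0.1+0.2N)+o(u)(1+N)\le-u(1+N)/20.\tag{4.21}$$

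Up to and including the exit from $\mathcal R$, we have $V=(1+o(1))m\geq L/4$. If there were no exit, (4.21) would give $\sum uN<\infty$ a.s. Then $\sum a=\sum up^2/m<\infty$, contrary to Lemma 4.1(c). So the process exits a.s.

The same one-step formulas give

$$E\Delta N\le u(2-N)+o(u)(1+N),\qquad|\Delta N|\le C\sqrt{uN}+o(\sqrt u)(1+N),$$

as well as $\Delta m/m=o(\sqrt u)$ and $E\Delta m/m=o(u)$. Hence

$$E\Delta(N^2/m^2)\le\frac u{m^2}\{CN-2N^2+o(1)(1+N^2)\}\le\frac{Cu}{m^2}.$$

By (4.21) and concavity, $E\Delta(-1/V)\le-cu/m^2$. For a constant $C'$ independent of $\delta$ and $L$, the process

$$N^2/m^2-C'/V+4C'/L$$

is thus a nonnegative supermartingale up to the exit.

Fix $\delta$ small, then $L$ large, and start sufficiently near $x_+$ with $\Lambda_0<\delta$. By optional stopping, the probability that $N>\delta m$ at the exit is at most $1/2$. At any other exit, either $\Lambda\ge\delta$ or $\nu\ge L^{-1/2}$. The points with $\nu\ge L^{-1/2}$ form a compact set and are unsafe by Lemma 4.6. Therefore $x_+$ is unsafe. □

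We now complete the proof of Theorem 4.3. Put $h_t=a_t/2-u_t\le3\Lambda_t/2$. By Lemmas 4.6–4.7 and compactness, a.s. on $\{\Lambda_t\to0\}$ we have $\nu_t\to0$ and $\liminf h_t/\Lambda_t>0$.

Fix $c_0>0$, then a sufficiently small $\delta>0$, and an integer $n$. Let $F$ be the event that $\Lambda_t\to0$ and that, for all $t\ge n$,

$$h_t\ge c_0\Lambda_t,\qquad\Lambda_t\le\delta,\qquad\nu_t\le\delta.\tag{4.22}$$

It suffices to prove that $P(F)=0$. Start the product $\Pi_t$ at time $n$. Constants in the conditional estimates below depend only on $c_0$ and $K_0$.

*Growth of $\Pi_t$.* In this paragraph, $o(\cdot)$ refers to $\delta\to0$. Under (4.22) we have $e^2/P=o(h^2)$, and (4.13) gives

$$a^+=a-2ua+2\phi e/P-a^2+o(h^2).$$

The term $\phi e/P$ cancels in $h^+-h$. Up to errors $o(h)$, we obtain

$$\Delta\log h=a-a^2/h,\qquad\Delta\log P=a,\qquad\Delta\log\Pi=h-a/2.$$

For $Q=h/\Pi^2$, it follows that $\Delta\log Q=-h-(a-h)^2/h+o(h)$, so $Q^+\le Q(1-h/2)$. Summing over $s\ge t$ for as long as (4.22) holds, we get

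$$\sum h_sQ_s\le2Q_t,\qquad\sum h_s\sqrt{Q_s}\le4\sqrt{Q_t}.\tag{4.23}$$

Similarly,

$$\Delta\log(h\sqrt P/\Pi^3)=3a-a^2/h-3h+o(h)\le-0.6h.$$

On $F$ we have $h_t\sqrt{P_t}\ge c_0$ and $\sum h_t\ge c_0\sum a_t=\infty$. Hence $\log\Pi_t\ge0.2\sum_{n\le s<t}h_s-O(1)\to\infty$. In particular, $u_t\le-h_t/10$ infinitely often.

*The limit of $D_t$ is nonzero.* By (4.14) and (4.23), $D_t$ converges a.s. on $F$, and its limit satisfies

$$D_\infty=D_t-T+O(\delta\sqrt{Q_t}).\tag{4.24}$$

Here $T=\sum_{s\ge t}\xi_{s+1}\epsilon_{s+1}/\Pi_s$, stopped at the first failure of (4.22). By (4.23) and Burkholder's inequality, $E[T^4|\mathcal F_t]\le CQ_t^2$.

Suppose that $u_t\le-h_t/10$ and $P(F|\mathcal F_t)\ge1/2$. For small $c_1$, consider the next $c_1/h_t$ steps, up to any failure of (4.22). During these steps, $h$ and $\Pi$ stay within a factor two of their initial values. The drift of $u$ totals $O(c_1h_t)$, and its martingale part has variance $O(\delta^2h_t^2)$ by (4.15). So, with conditional probability at least $1/4$, there is no failure and $|\xi_{s+1}|\ge h_t/20$ throughout. Hence $E[T^2|\mathcal F_t]\ge cQ_t$.

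Since $T$ has conditional mean zero, the Paley–Zygmund inequality applied to $(D_t-T)^2$ gives

$$P\{|D_t-T|>c_2\sqrt{Q_t}\mid\mathcal F_t\}\ge c_2$$

for some $c_2>0$. For small $\delta$, (4.24) then implies $P(F\cap\{D_\infty=0\}|\mathcal F_t)\le1-c_2$. Such times $t$ occur infinitely often a.s. on $F$. By Lévy's zero-one law, $D_\infty\ne0$ a.s. on $F$.

*The contradiction.* On $F$, (3.3) and (4.14) now give $e_t\sim D_\infty\Pi_t$ and $\phi_t\sim D_\infty t\,\Pi_t$. Therefore

$$\Delta u_t=(1+o(1))\,a_{t-1}/t>0.$$

Since $u_t\to0$, it follows that $u_t<0$ eventually. But summing $\Delta(tu_t)=u_{t-1}+t\Delta u_t$ gives

$$tu_t=(1+o(1))\log P_t-(1+o(1))\log\Pi_t.$$

Eventually $P_t\ge\phi_t^2\ge\Pi_t^2$, so the right side tends to $+\infty$. This contradiction shows that $P(F)=0$. □

## 5. Discussion

The index $\beta$ was introduced in [2] to treat two algorithms at once. At a unit root, the intermediate algorithms do better than both. They avoid the logarithmic factor of PLR and, unlike unmonitored RML₂, they are strongly consistent. The constant in (1.1) can be made arbitrarily small by taking $\beta$ close to one. Theorem 4.3 shows that monitoring, or some other modification, is necessary for strong consistency of RML₂ on the closed interval $[-1,1]$, even when the model is correct.

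In [2], a procedure is called optimal if its estimates minimize $\bar L$ in the limit. Formula (4.1) shows that, on the boundary, this property does not imply optimal forecasts. The excess loss cannot be seen in the limit of the coefficient estimates.

Our result for $\beta=1$ is less complete than those for $\beta<1$. It requires bounded innovations and a correct model, and it does not decide whether RML₂ converges to $-1$ in probability. We have also not determined the rate of convergence in Theorem 4.1 for misspecified models.
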